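\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[colorlinks, linkcolor=black, citecolor=blue, urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{definition}{Definition}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\bbG}{\mathbb{G}}
\newcommand{\bbX}{\mathbb{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\dist}{\operatorname{dist}}

\title{Gaussian approximation of Lipschitz empirical processes:\\ a short proof with a moving threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

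\maketitle

\begin{abstract}
Lasalle proved that bounded Lipschitz empirical processes indexed by an interval satisfy a functional central limit theorem, and that they can be coupled with their Gaussian limit at distance $O(N^{-1/7}(\log N)^{9/14})$ outside an event of probability $N^{-\lambda}$, for any $\lambda>1$. We give a short proof of the whole theorem. We apply Lindeberg's replacement method to a logistic test function and move its threshold slightly at each step. The move compensates exactly for the Taylor remainder, so that no error probability accumulates. Strassen's theorem then provides the coupling. The argument needs no discretization, entropy bound, concentration inequality or earlier Gaussian approximation result, and it gives the better rate $N^{-1/6}(\log N)^{2/3}$.
\end{abstract}

\section{Introduction}

A convenient way to do statistics on complex objects is to turn each observation into a curve and to average the curves. Lasalle \cite{lasalle} follows this approach for pairs of graphs, with curves that compare heat diffusion on the two graphs as time varies. The confidence bands and tests of that paper rest on one general result \cite[Theorem~2]{lasalle}. If the curves are uniformly bounded and uniformly Lipschitz, then their centered and rescaled average converges to a Gaussian process. Moreover, the two can be coupled at a polynomial rate in the sample size $N$, with a failure probability below any prescribed power of $N$.

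In \cite{lasalle}, convergence is obtained from a tightness criterion, and the coupling is deduced from a result of Berthet and Mason \cite{berthet}. Most of the work lies in the latter. It applies Zaitsev's coupling theorem \cite{zaitsev} on a finite net, and controls the oscillations off the net with the inequalities of Talagrand and Borell and with two entropy bounds.

A more elementary route to Gaussian couplings is Yurinskii's inequality \cite{yurinskii}, as proved by Le Cam \cite{lecam} and Pollard \cite[Chapter~10]{pollard}. One smooths the indicator of a set, replaces the summands by Gaussian ones following Lindeberg \cite{lindeberg}, and concludes with Strassen's theorem \cite{strassen}. However, the Taylor remainders end up in the failure probability. At distance $\rho$ they contribute a term of order $N^{-1/2}\rho^{-3}$, which is far larger than the required $N^{-\lambda}$.

Smaller failure probabilities follow from bounds on Wasserstein distances $\mathcal W_p$ with $p$ large. Zhai \cite{zhai} replaced the summands one at a time in $\mathcal W_2$, and Bonis \cite{bonis} treated $\mathcal W_p$ by Stein's method. The work closest to ours is that of Fang, Koike and Su \cite{fks}, who carry out Lindeberg's method in $\mathcal W_p$ for martingales in $\R^d$, after a Gaussian convolution. Their one-step estimate \cite[Proposition~2.1]{fks} is proved with a transport inequality along the F\"ollmer process, a representation of the score, a Hermite expansion and a truncation argument. With related tools, Fang, Su, Wang and Wang \cite{fsww} obtain faster rates for independent summands in Euclidean and Hilbert norms.

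Further references on couplings, and recent extensions of Yurinskii's inequality, can be found in \cite{cmu1,cmu2}.

\subsection{Our contributions}

We show that a small change to the elementary route is enough to prove \cite[Theorem~2]{lasalle} in full. As a test function we use the logistic function $\psi$, composed with a smoothed distance to a set. Since $|\psi''|$ and $|\psi'''|$ are at most $\psi'$, the error made by replacing one summand is at most a small multiple of $\psi'$. A small shift of the argument of $\psi$ gains a multiple of the same quantity, and cancels the error. The remainders are therefore paid for in distance rather than in probability. This step (Lemma~\ref{lem:swap}) uses only Taylor's formula in one variable. It takes the place of Zaitsev's theorem in \cite{berthet} and of the one-step transport estimate in \cite{fks}.

We work directly with paths, so there is no net and no oscillation to control. The functional central limit theorem follows from the coupling and needs no separate argument. Beyond textbook facts, we quote only Strassen's theorem, which holds for arbitrary laws and says nothing about sums or Gaussian measures.

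The scheme of smoothing, replacement and Strassen's theorem is that of \cite{lecam,pollard}. The smoothing effect of Brownian motion in Cameron--Martin directions (Lemma~\ref{lem:smooth}) is classical \cite{gross}, and is used for functional approximation by Barbour, Ross and Zheng \cite{brz}. Functions whose higher derivatives are controlled by their first ones, such as the soft maximum, are also familiar in Lindeberg arguments \cite{chatterjee}. What we add is the moving threshold, of which we know no earlier use for this purpose. Our rate improves on that of \cite{lasalle}, but we do not claim it as new: it can also be derived from \cite[Theorem~2.1]{fks}, applied on a fine grid with a Brownian smoothing covariance and $p$ of order $\log N$.

\subsection{Organisation}

Section~\ref{sec:processes} sets the framework, states the theorem and explains the mechanism of the proof. Section~\ref{sec:conclusion} discusses its scope. The complete proof is in Appendix~\ref{sec:proof}.

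\section{Lipschitz empirical processes}
\label{sec:processes}

This section recalls the two properties to be established and states the result.

\subsection{Background and definitions}

Let $I$ be a compact interval of length $|I|$, and equip the space $\C(I)$ of continuous real functions on $I$ with the supremum norm $\|\cdot\|_\infty$. Let $(\bbX,\X,P)$ be any probability space and $\F=\{f_t,\ t\in I\}$ a family of measurable real functions on $\bbX$. We write $f(x)$ for the path $t\mapsto f_t(x)$ and $Pf$ for the path $t\mapsto Pf_t=\int f_t\,dP$. Under the assumptions below, both belong to $\C(I)$. The empirical process of an i.i.d.\ sample $X_1,\dots,X_N$ with law $P$ is
\[
G_Nf=\frac1{\sqrt N}\sum_{i=1}^N\big(f(X_i)-Pf\big).
\]
We denote by $\bbG$ a centered Gaussian process on $I$ with continuous paths and covariance $P(f_sf_t)-Pf_s\,Pf_t$. Its existence is part of what we prove.

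\begin{definition}[$P$-Donsker]
We call $\F$ $P$-Donsker when $G_Nf$ converges in law to $\bbG$ in $\C(I)$.
\end{definition}

\begin{definition}[Gaussian approximation]
\label{def:approx}
A Gaussian approximation holds at rate $r_N$ when every $\lambda>1$ admits a constant $C$ with the following property. For each $N\ge1$, some probability space carries the sample $X_1,\dots,X_N$ and a copy $\bbG^{(N)}$ of $\bbG$ such that
\[
\bbP\big(\|G_Nf-\bbG^{(N)}\|_\infty>Cr_N\big)\le N^{-\lambda}.
\]
\end{definition}

Couplings will be produced by the following form of the marriage lemma.

\begin{theorem}[Strassen \cite{strassen}; see {\cite[Theorem~11.6.2]{dudley}}]
\label{theo:strassen}
Let $U$ and $V$ be random elements of a complete separable metric space $(E,d)$, and let $\rho,\alpha>0$. Suppose that
\[
\bbP(U\in A)\le \bbP\big(\dist(V,A)\le\rho\big)+\alpha
\]
for every nonempty closed set $A\subset E$. Then there is a probability measure $\pi$ on $E\times E$, whose marginals are the laws of $U$ and $V$, such that $\pi\{(y,z): d(y,z)>\rho\}\le\alpha$.
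\end{theorem}

\subsection{Donsker theorem and Gaussian approximation}

The assumptions are those of \cite{lasalle}. For some constants $k,M>0$:
\begin{itemize}
\item[\textbf{(L)}] $|f_t(x)-f_s(x)|\le k|t-s|$ for all $x\in\bbX$ and $s,t\in I$;
\item[\textbf{(B)}] $|f_t(x)|\le M$ for all $x\in\bbX$ and $t\in I$.
\end{itemize}

\begin{theorem}
\label{theo:main}
Assume \textbf{(L)} and \textbf{(B)}, and let $P$ be any probability measure on $(\bbX,\X)$. For all $N\ge1$ and $u\in[1,N]$, some probability space carries the sample $X_1,\dots,X_N$ and a copy $\bbG^{(N)}$ of $\bbG$ such that
\begin{equation}
\label{eq:main}
\bbP\Big(\|G_Nf-\bbG^{(N)}\|_\infty> C_0\,(M+k|I|)\,N^{-1/6}u^{2/3}\Big)\le 2e^{-u},
\end{equation}
where $C_0$ is a universal constant. Consequently, $\F$ is $P$-Donsker, and a Gaussian approximation holds at rate $N^{-1/6}(\log N)^{2/3}$, hence also at rate $N^{-1/7}(\log N)^{9/14}$.
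\end{theorem}

The last sentence contains \cite[Theorem~2]{lasalle}. The proof is given in Appendix~\ref{sec:proof}, and its mechanism is as follows. By Theorem~\ref{theo:strassen}, we must compare the probability that $G_Nf$ lies in a set $A$ with the probability that $\bbG$ lies near $A$. At a small scale $\sigma$, we use the soft indicator $\psi(a+h)$, where $h$ is a smoothed version of $-\dist(\cdot,A)/\sigma$ and $a$ is a threshold. At this scale each summand has size $\epsilon=1/(\sigma\sqrt N)$. If we replace one summand by a Gaussian one and raise $a$ by a suitable multiple of $\epsilon^3$, the expectation of the soft indicator cannot decrease. We choose $\sigma$ so that the $N$ raises add up to $u$. The set $A$ is then enlarged by $O(u\sigma)=O(N^{-1/6}u^{2/3})$, and the only losses in probability are the two tails of $\psi$, each at most $e^{-u}$.

\section{Conclusion}
\label{sec:conclusion}

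Both parts of Lasalle's theorem follow from one monotone version of Lindeberg's method. Assumptions \textbf{(L)} and \textbf{(B)} enter only through a bound on a Sobolev norm of the centered paths, so the proof applies whenever such a bound holds. This regularity is what allows us to smooth with Brownian motion, and we do not recover the result of \cite{berthet} for general VC classes. The coupling in \eqref{eq:main} may depend on $u$, as Definition~\ref{def:approx} permits. We do not claim that the exponent $1/6$ is optimal.

\section*{Appendix}

\appendix

\section{Proof of Theorem~\ref{theo:main}}
\label{sec:proof}

\subsection{The Gaussian limit}

Set $\beta=3(M+k|I|)$ and replace $\F$ by the family $\{f_{\min I+t|I|}/\beta,\ t\in[0,1]\}$. It suffices to prove \eqref{eq:main} for this family, without the factor $M+k|I|$. Write $\C=\C([0,1])$. Let $H\subset\C$ be the separable Hilbert space of absolutely continuous functions $v$ with $v'\in L^2$, normed by
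\[
|v|_H^2=2v(0)^2+2\int_0^1v'(t)^2\,dt .
\]
The Cauchy--Schwarz inequality gives $\|v\|_\infty\le|v|_H$.

Let $\xi=f(X)-Pf$, where $X$ has law $P$. By \textbf{(L)} and \textbf{(B)}, we have $\xi\in H$ and $|\xi|_H^2\le 8(M^2+k^2|I|^2)/\beta^2\le1$. The evaluations $v\mapsto v(t)$ separate points, so they span a dense subspace of the dual of $H$. Hence $\xi$ is a measurable and centered random element of $H$.

The covariance operator $\Sigma$ of $\xi$ has trace at most $1$. Let $(e_j)_{j\ge1}$ be an orthonormal basis of eigenvectors, with eigenvalues $\mu_j$, and set $\eta=\sum_{j\ge1}\sqrt{\mu_j}\,\gamma_je_j$, where the $\gamma_j$ are independent standard normal variables. Since $|\eta|_H^2=\sum_j\mu_j\gamma_j^2$ and $\sum_j\mu_j\le1$, the series converges almost surely in $H$, and Jensen's inequality gives
\begin{equation}
\label{eq:moments}
\E|\eta|_H\le1,\qquad \E\, e^{|\eta|_H^2/4}\le \E\, e^{\gamma_1^2/4}=\sqrt2 .
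\end{equation}
Both $\xi$ and $\eta$ are centered with covariance $\Sigma$, so every continuous linear or quadratic form on $H$ has the same expectation at $\xi$ and at $\eta$. Taking the forms $v\mapsto v(s)v(t)$ shows that $\eta$ is a continuous Gaussian process with the required covariance. Thus $\bbG$ exists and has the law of $\eta$.

\subsection{Smoothing}

\begin{lemma}
\label{lem:smooth}
For every $1$-Lipschitz function $g:\C\to\R$, there is a $1$-Lipschitz function $h:\C\to\R$ with $|h-g|\le3$ and with the following properties. For $x\in\C$ and $v\in H$, the map $s\mapsto h(x+sv)$ is smooth, and
\[
\Big|\frac{d^j}{ds^j}h(x+sv)\Big|\le|v|_H^j,\qquad j=1,2,3 .
\]
Its first and second derivatives at $s=0$ are, respectively, a continuous linear form and a continuous quadratic form in $v\in H$.
\end{lemma}

\begin{proof}
Let $w$ be a standard Brownian motion and $\gamma$ an independent standard normal variable. Set
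\[
W_t=\frac{\gamma+w_t}{\sqrt2},\qquad h(x)=\E\, g(x+W),\qquad Z_v=\sqrt2\,\Big(v(0)\gamma+\int_0^1v'\,dw\Big).
\]
Then $h$ is $1$-Lipschitz, and $|h-g|\le\E\|W\|_\infty\le3$ by Doob's inequality. The variable $Z_v$ is linear in $v$ and jointly Gaussian with $W$, with $\E Z_v^2=|v|_H^2$ and $\E[Z_vW_t]=v(t)$.

Suppose first that $|v|_H=1$. The process $W-Z_vv$ is uncorrelated with $Z_v$, hence independent of it. Writing $\varphi$ for the standard normal density, we get
\[
h(x+sv)=(q*\varphi)(s),\qquad\text{where}\quad q(z)=\E\, g(x+W-Z_vv+zv).
\]
The function $q$ is $1$-Lipschitz, so the $j$-th derivative $q'*\varphi^{(j-1)}$ is bounded by $\int|\varphi^{(j-1)}|$. For $j=1,2,3$ these integrals equal $1$, $2\varphi(0)$ and $4\varphi(1)$, and all are at most $1$. If we put all the derivatives on $\varphi$ instead, and use $q(Z_v)=\E[g(x+W)\mid Z_v]$, we find that the first two derivatives at $0$ are
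\[
\E\big[g(x+W)Z_v\big]\qquad\text{and}\qquad\E\big[g(x+W)(Z_v^2-|v|_H^2)\big].
\]
By homogeneity, the bounds and these formulas extend to all $v\in H$. The formulas are linear and quadratic in $v$, and the bounds make them continuous.
\end{proof}

\subsection{Replacing one summand}

Let $\psi(y)=1/(1+e^{-y})$. Then $\psi'=\psi(1-\psi)\in(0,\frac14]$, $\psi''=(1-2\psi)\psi'$ and $\psi'''=(1-6\psi')\psi'$. Therefore
\begin{equation}
\label{eq:logistic}
|\psi''|\le\psi',\qquad|\psi'''|\le\psi',\qquad e^{-|z|}\psi'(y)\le\psi'(y+z)\le e^{|z|}\psi'(y),
\end{equation}
where the last property follows from $|(\log\psi')'|\le1$.

\begin{lemma}
\label{lem:swap}
There is a universal constant $c\in(0,1]$ with the following property. Let $h$ be as in Lemma~\ref{lem:smooth}, let $0<\delta\le1$ and set $\epsilon=c\,\delta^{1/3}$. Then, for all $x\in\C$ and $a\in\R$,
\[
\E\,\psi\big(a+h(x+\epsilon\xi)\big)\le\E\,\psi\big(a+\delta+h(x+\epsilon\eta)\big).
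\]
\end{lemma}

\begin{proof}
Set $b=\psi'(a+h(x))$. We compare both the cost of the replacement and the gain from the shift with $b$.

For $v\in H$ and $s\in[0,1]$, let $F(s)=\psi(a+h(x+sv))$, and note that $|h(x+sv)-h(x)|\le|v|_H$. The chain rule, Lemma~\ref{lem:smooth} and \eqref{eq:logistic} give
\[
|F'''(s)|\le(1+3+1)\,|v|_H^3\,\psi'\big(a+h(x+sv)\big)\le5\,|v|_H^3\,e^{|v|_H}\,b .
\]
Hence $F(\epsilon)$ differs from $F(0)+\epsilon F'(0)+\frac12\epsilon^2F''(0)$ by at most $\epsilon^3|v|_H^3e^{|v|_H}b$. As functions of $v$, these three terms are a constant, a continuous linear form and a continuous quadratic form. They have the same expectations at $v=\xi$ and at $v=\eta$. It follows that
\begin{equation}
\label{eq:cost}
\E\,\psi\big(a+h(x+\epsilon\xi)\big)-\E\,\psi\big(a+h(x+\epsilon\eta)\big)\le K\epsilon^3\,b,
\end{equation}
where $K\ge1$ is an upper bound for $\E\big[|\xi|_H^3e^{|\xi|_H}\big]+\E\big[|\eta|_H^3e^{|\eta|_H}\big]$. By $|\xi|_H\le1$ and \eqref{eq:moments}, we can take $K$ universal.

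On the other hand, \eqref{eq:logistic} gives $\psi'(a+r+h(x+\epsilon\eta))\ge e^{-1-|\eta|_H}\,b$ for $0\le r\le1$. Integrating over $r\in[0,\delta]$ and using Jensen's inequality with \eqref{eq:moments}, we obtain
\begin{equation}
\label{eq:gain}
\E\,\psi\big(a+\delta+h(x+\epsilon\eta)\big)-\E\,\psi\big(a+h(x+\epsilon\eta)\big)\ge e^{-2}\delta\,b .
\end{equation}
For $c=(e^2K)^{-1/3}$, the right-hand sides of \eqref{eq:cost} and \eqref{eq:gain} are equal, which proves the lemma.
\end{proof}

\subsection{The coupling and its consequences}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
Fix $N\ge 1$ and $u\in[1,N]$, and set
\[
\delta=\frac uN,\qquad\epsilon=c\,\delta^{1/3},\qquad\sigma=\frac1{\epsilon\sqrt N},\qquad\rho=9u\sigma=\frac9c\,N^{-1/6}u^{2/3}.
\]
Let $A\subset\C$ be closed and nonempty. Let $h$ be given by Lemma~\ref{lem:smooth} for the $1$-Lipschitz function $g(x)=-\dist(\sigma x,A)/\sigma$. Take copies $\xi_1,\dots,\xi_N$ of $\xi$ and $\eta_1,\dots,\eta_N$ of $\eta$, all independent, and define for $0\le i\le N$
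\[
T_i=\epsilon\,(\eta_1+\dots+\eta_i+\xi_{i+1}+\dots+\xi_N),\qquad m_i=\E\,\psi\big(u+3+i\delta+h(T_i)\big).
\]
Lemma~\ref{lem:swap}, applied conditionally on the summands of index other than $i$, gives $m_{i-1}\le m_i$. Hence $m_0\le m_N$.

Now $\sigma T_0$ has the law of $G_Nf$, and $\sigma T_N$ has the law of $\bbG$. If $\sigma T_0\in A$, then $u+3+h(T_0)\ge u$. If $\dist(\sigma T_N,A)>\rho$, then $u+3+N\delta+h(T_N)\le6-7u\le-u$. Since $1-\psi(u)=\psi(-u)\le e^{-u}$, we conclude that
\[
\bbP(G_Nf\in A)-e^{-u}\le m_0\le m_N\le\bbP\big(\dist(\bbG,A)\le\rho\big)+e^{-u}.
\]
Theorem~\ref{theo:strassen} yields a joint law $\pi$ for $G_Nf$ and $\bbG$ under which their distance exceeds $\rho$ with probability at most $2e^{-u}$. To include the sample, let $\pi_y$ be the conditional law under $\pi$ of the second coordinate given that the first is $y$; it exists because $\C$ is Polish. Draw $X_1,\dots,X_N$ independently from $P$, and then draw $\bbG^{(N)}$ from $\pi_{G_Nf}$. This proves \eqref{eq:main}, with $C_0=27/c$ once the normalization is undone.

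For the Gaussian approximation, fix $\lambda>1$ and take $u=1+\lambda\log N$, so that $2e^{-u}\le N^{-\lambda}$. For all large $N$ we have $u\le N$, and \eqref{eq:main} gives the inequality of Definition~\ref{def:approx} with $r_N=N^{-1/6}(\log N)^{2/3}$. For the finitely many other $N\ge2$, take any coupling and enlarge $C$. For $N=1$ the inequality is trivial. The rate of \cite{lasalle} follows because, for $N\ge2$,
\[
\frac{N^{-1/6}(\log N)^{2/3}}{N^{-1/7}(\log N)^{9/14}}=\Big(\frac{\log N}N\Big)^{1/42}\le1 .
\]

Finally, if $\Phi:\C(I)\to[0,1]$ is $L$-Lipschitz, these couplings give
\[
|\E\,\Phi(G_Nf)-\E\,\Phi(\bbG)|\le LCr_N+N^{-\lambda}\longrightarrow0 .
\]
Bounded Lipschitz functions determine weak convergence, so $\F$ is $P$-Donsker.
\end{proof}

\end{document}
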